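# Logarithmic Regret for Bandits with Knapsacks: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankararaman and Slivkins state logarithmic regret bounds for an optimistic algorithm for Bandits with Knapsacks (BwK), assuming one resource besides time and a single optimal arm. We revisit their theorem and obtain two results. First, we show that it is false in its stated generality: on some instances that meet all its premises, the algorithm has regret $\Omega(\sqrt{T\log T})$. Second, we give a short proof of a corrected theorem for the same algorithm. The original bounds hold unchanged whenever the best arm fits within the algorithm's rescaled budget. When the budget is binding, two more terms appear, and neither can be dropped. The proof replaces LP sensitivity with an elementary exchange argument, and derives both parts of the theorem from one inequality.

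## 1 Introduction

We consider multi-armed bandits under a budget constraint. In *Bandits with Knapsacks* (BwK) [3], an algorithm repeatedly picks one of $K$ arms, collects a random reward, and pays a random amount of each resource. Play ends after $T$ rounds or when a budget runs out. Our setting has one resource besides time, with budget $B$.

The algorithm UcbBwK of Agrawal and Devanur [1] solves an optimistic linear program in each round and has near-optimal worst-case regret. The main positive result of Sankararaman and Slivkins [10, Theorem 3.2] concerns a pruned version of it. The result states that if a single arm $a^*$ is optimal, then regret is logarithmic in $T$ and governed by the *Lagrangian gaps* of the other arms. The proof uses a sensitivity analysis of the linear program and an auxiliary relaxed problem, followed by two separate regret computations, the second with four cases.

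We do not prove that theorem exactly as stated, because it is false. Our results are as follows.

**1.** We give a short proof of a corrected statement (Theorem 3.2). If $a^*$ consumes at most the algorithm's rescaled per-round budget, we recover both original bounds. If it consumes more than $B/T$, we recover them up to two additive terms. These terms are absorbed when $B=\Omega(T)$ and the excess over $B/T$ is at least a constant times the smallest gap.

**2.** We show that each correction is necessary for this algorithm (Theorem 4.1). Neither additive term can be removed, and between the two ranges of consumption the regret can be $\Omega(\sqrt{T\log T})$.

The proof rests on one observation: an optimal solution of the optimistic program cannot be improved by moving weight to $a^*$ and to skipping rounds. Applied to the whole solution, this bounds the loss from suboptimal arms. Applied to a single arm, it bounds the loss from unused time or budget.

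**Related work.** The closest work is [10], to which we owe the pruned algorithm, the Lagrangian gap and the form of the bounds. Logarithmic regret for other algorithms, in terms of further instance parameters, appears in Flajolet and Jaillet [6], Li, Sun and Ye [9], and, for related models, in [5, 8]. Flajolet and Jaillet [6, Section 3.2] already identify budget rescaling as an obstacle to logarithmic regret. Our first counterexample shows that the obstacle persists under the premises of [10]. Ben Yahmed [4] analyzes an optimistic linear program with soft constraints, using a gap that includes a feasibility margin similar to our $\delta$.

Several ingredients are borrowed. The split of regret into gaps and leftover resources is from [9, Proposition 1]. Doubling a confidence width and subtracting the gap is the "reverse amortization" of Wang and Chen [12], and is related to the clipping of Simchowitz and Jamieson [11]. Counting plays by comparing a gap with a confidence width is the standard UCB argument [2]. We prove each of these in the form we need. Beyond textbook facts, we import only a concentration inequality [7].

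**Map of the paper.** Section 2 sets up the problem, Section 3 proves the upper bounds, and Section 4 gives the counterexamples. Two routine verifications are in the appendices.

## 2 Preliminaries

In round $t$ the algorithm plays an arm $a_t$ and observes a reward and a consumption $(r_t,c_t)\in[0,1]^2$. This pair is a fresh sample from an unknown distribution attached to $a_t$, with means $r(a_t)$ and $c(a_t)$. One of the $K$ arms, $\mathtt{null}$, always returns $(0,0)$.

Let $\tau$ be the first round in which total consumption exceeds $B\le T$, or $T$ if there is none. Put
$$\mathrm{REW}=\sum_{t\le\tau}r_t,\qquad Q=\sum_{t\le\tau}c_t\le B+1 .$$
The benchmark $\mathrm{OPT}_{\rm DP}$ is the largest value of $\mathbb E[\mathrm{REW}]$ over all policies. The benchmark $\mathrm{OPT}_{\rm FD}\le \mathrm{OPT}_{\rm DP}$ is the largest value over policies that sample from one fixed distribution.

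**Notation.** Write $\rho=B/T$, $L=\ln(2KT)$, $C=3L$ and $x_+=\max(x,0)$. Functions of arms extend linearly to distributions. Let $N_t(a)$ be the number of plays of $a$ before round $t$, and let $n_t(a)=N_t(a)+1$. Constants in $O(\cdot)$ are absolute.

**Linear relaxation.** Let $\mathrm{OPT}_{\rm LP}$ be the maximum of $r(X)$ over distributions $X$ with $c(X)\le\rho$. By duality,
$$\mathrm{OPT}_{\rm LP}=\min_{\lambda\ge0}\max_a\,[\,r(a)+\lambda(\rho-c(a))\,].$$
Fix a minimizer $\lambda$ and put $\mu=\mathrm{OPT}_{\rm LP}-\lambda\rho$. The *Lagrangian gap* of [10] is
$$G(a)=\mu+\lambda c(a)-r(a)\ \ge 0 .$$
In particular, $\mu=G(\mathtt{null})\ge0$. The event $\{t\le\tau\}$ is determined before round $t$, so every policy satisfies
$$\mathbb E[\mathrm{REW}]=\mathbb E\Big[\mu\tau+\lambda Q-\sum_{t\le\tau}G(a_t)\Big].\tag{1}$$
Hence $\mathrm{OPT}_{\rm DP}\le\mu T+\lambda(B+1)$, and
$$\mathrm{OPT}_{\rm DP}-\mathbb E[\mathrm{REW}]\le \lambda+\mathbb E\sum_{t\le\tau}G(a_t)+\mathbb E[W],\qquad W:=\mu(T-\tau)+\lambda(B-Q).\tag{2}$$

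**Algorithm PrunedUcbBwK.** We use the algorithm and parameters of [10]. Set
$$\eta=3\Big(\sqrt{KL/B}+KL^2/B\Big),\qquad b=(1-\eta)\rho,\qquad f(x,n)=\min\Big(1,\sqrt{Cx/n}+C/n\Big).$$
As in [10], assume $\eta\le\frac12$. This implies $B\ge36KL$ and $L\ge2$.

For a non-null arm with $n=N_t(a)\ge1$ samples and sample averages $\hat r,\hat c$, define
$$r_t^+(a)=\min\big(1,\hat r+f(\hat r,n)\big),\qquad c_t^-(a)=\big(\hat c-f(\hat c,n)\big)_+ .$$
An unplayed non-null arm has $r_t^+=1$ and $c_t^-=0$. The null arm has $r_t^+=c_t^-=0$. In round $t$ the algorithm computes a distribution $X_t$ that solves
$$\text{maximize } r_t^+(X)\quad\text{subject to}\quad c_t^-(X)\le b .\tag{3}$$
It samples from $X_t$ until a non-null arm comes up, and plays that arm. In [10] the total number of samples is capped. The cap changes the expected reward by $O(1)$ (Appendix B), so we disregard it.

**Clean event.** Let $\alpha=150$. With probability $1-O(1/T)$, all arms $a$ and rounds $t\le\tau$ satisfy
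$$0\le r_t^+(a)-r(a)\le\sqrt{\frac{\alpha L}{n_t(a)}},\qquad 0\le c(a)-c_t^-(a)\le\sqrt{\frac{\alpha L\,c(a)}{n_t(a)}}.\tag{4}$$
We call this the *clean event*. The estimate is standard, and Appendix A verifies it.

## 3 Logarithmic regret bounds

**Definition 3.1** ([10]). An instance is *best-arm-optimal*, with best arm $a^*$, if

1. $\mathrm{OPT}_{\rm LP}=\rho\, r(a^*)/\max(\rho,c(a^*))$;
2. the linear relaxation has a unique optimum $X^*$, whose support is contained in $\{a^*,\mathtt{null}\}$;
3. $X^*(a^*)>3L\sqrt B/T$.

Write $r^*=r(a^*)$, $c^*=c(a^*)$ and $\delta=|c^*-\rho|$. Call the instance *slack* if $c^*\le b$, and *binding* if $c^*>\rho$. Put $\gamma=0$ in the slack case and $\gamma=1/\delta$ in the binding case.

In both cases $G(a^*)=0$, $\lambda\le\gamma$, and the multipliers are explicit:
$$(\mu,\lambda)=(r^*,0)\ \text{ if slack},\qquad(\mu,\lambda)=(0,r^*/c^*)\ \text{ if binding}.\tag{5}$$
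Indeed, in the slack case $0\le G(a^*)=-\lambda\delta$. In the binding case, the mixture of $a^*$ and $\mathtt{null}$ with consumption $\rho$ has gap zero, so both arms have gap zero.

Let $S$ be the set of arms other than $a^*$ and $\mathtt{null}$. We take $S$ to be nonempty, since otherwise the algorithm has no choice to make. We take its gaps to be positive, since otherwise the bounds are vacuous. Define
$$\Phi=\sum_{a\in S}\frac{L}{G(a)},\qquad \Psi=\sum_{a\in S}\frac{L}{G(a)^2},\qquad \Xi=\gamma L+\lambda^2\sum_{a\in S}\frac{c(a)\,L}{G(a)} .$$

**Theorem 3.2.** *Run PrunedUcbBwK with $\eta\le\frac12$ on a best-arm-optimal instance that is slack or binding. Then:*

*(i)* $\ \mathrm{OPT}_{\rm DP}-\mathbb E[\mathrm{REW}]\le O\big(\frac{\mathrm{OPT}_{\rm FD}}{B}\,\Psi+\Xi\big)$.

*(ii) If $\delta\ge8\alpha\Psi/T$, then* $\ \mathrm{OPT}_{\rm DP}-\mathbb E[\mathrm{REW}]\le O(\Phi+\Xi)$.

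Theorem 3.2 of [10] claims these bounds against the weaker benchmark $\mathrm{OPT}_{\rm FD}$, but without $\Xi$ and without excluding $b<c^*\le\rho$. In the slack case $\Xi=0$, so we obtain that claim in full, for any budget. We also obtain it in the binding case when $\lambda=O(1)$ and $\delta=\Omega(\min_{a\in S}G(a))$, because then $\Xi=O(\Phi)$. Note that $\lambda\le T/B$.

After one lemma about the program (3), we bound the two expectations on the right side of (2).

### 3.1 The exchange argument

Define the *optimistic gap* $G_t(a)=\mu+\lambda c_t^-(a)-r_t^+(a)$. Under (4),
$$G(a)-G_t(a)\le\sqrt{v(a)/n_t(a)},\qquad\text{where } v(a):=2\alpha L\,\big(1+\lambda^2c(a)\big).\tag{6}$$
Let $h_t=0$ in the slack case and $h_t=(1-c_t^-(a^*)/b)_+$ in the binding case.

**Lemma 3.3** (exchange). *Suppose (4) holds in round $t$.*

*(a)* $\ \sum_{a\in S}X_t(a)\,G_t(a)\le X_t(a^*)\,h_t$.

*(b) If $X_t(a)>0$ and $G_t(a)>0$, then $c_t^-(a)<c^*$ in the slack case, and $c_t^-(a)>c^*$ in the binding case.*

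*Proof.* We omit the subscript $t$ from $X$, $r^+$ and $c^-$.

*Slack case.* Here $G_t(a)=r^*-r^+(a)\le r^+(a^*)-r^+(a)$. Arm $a^*$ alone is feasible in (3), so
$$\sum_aX(a)\,[\,r^+(a^*)-r^+(a)\,]\le0 .$$
The term of $a^*$ is zero and the term of $\mathtt{null}$ is nonnegative, which gives (a). If (b) failed, moving the weight of $a$ to $a^*$ would raise $r^+(X)$ without raising $c^-(X)$.

*Binding case.* Here $G_t(a)=\lambda c^-(a)-r^+(a)$. Let $z=\max(b,c^-(a^*))\le c^*$ and $p=r^+(a^*)/z\ge\lambda$. Putting weight $b/z$ on $a^*$ and the rest on $\mathtt{null}$ is feasible and has value $pb$. Thus $r^+(X)\ge pb\ge p\,c^-(X)$, that is,
$$\sum_aX(a)\,[\,p\,c^-(a)-r^+(a)\,]\le0 .$$
The bracket is zero for $\mathtt{null}$ and at least $G_t(a)$ for $a\in S$. For $a^*$ it equals $-r^+(a^*)h_t\ge-h_t$. This gives (a).

If (b) failed, we could move a fraction $c^-(a)/c^*\le1$ of the weight of $a$ to $a^*$, and the rest to $\mathtt{null}$. This does not raise $c^-(X)$. Per unit of weight it earns at least $\lambda c^-(a)>r^+(a)$, contradicting optimality. ∎

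### 3.2 Loss from suboptimal arms

**Lemma 3.4.** $\ \mathbb E\sum_{t\le\tau}G(a_t)\le O(\Phi+\Xi+1)$.

*Proof.* For $v,g>0$,
$$\sum_{n\ge1}\big(2\sqrt{v/n}-g\big)_+\le\int_0^{4v/g^2}\big(2\sqrt{v/x}-g\big)\,dx=\frac{4v}{g}.\tag{7}$$

Call round $t$ *good* if $t\le\tau$ and (4) holds in that round. In a good round, (6) gives, for each $a\in S$,
$$G(a)\le2G_t(a)+\big(2\sqrt{v(a)/n_t(a)}-G(a)\big)_+ .$$
Apply this with $a=a_t$ and sum over the good rounds with $a_t\in S$. By (7), the positive parts total at most $\sum_{a\in S}4v(a)/G(a)=O(\Phi+\Xi)$.

Goodness is determined before $a_t$ is drawn, and $a_t$ is drawn from the non-null arms in proportion to $X_t$. So Lemma 3.3(a) yields
$$\mathbb E\sum_{t\text{ good}:\ a_t\in S}G_t(a_t)\ \le\ \mathbb E\sum_{t\text{ good}:\ a_t=a^*}h_t .\tag{8}$$
The right side is zero in the slack case. In the binding case, put $w=c^*-c_t^-(a^*)$. If $h_t>0$, then $w>\delta$ and $h_t\le w/c^*\le(2w-\delta)/c^*$. By (4) and (7), with $v=\alpha Lc^*$ and $g=\delta$, the right side of (8) is at most $4\alpha L/\delta=O(\Xi)$.

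Finally, the expected number of rounds $t\le\tau$ that are not good is $O(1)$, and every gap is at most $1+\gamma$. ∎

### 3.3 Loss from unused time or budget

Let $\kappa=\mathrm{OPT}_{\rm LP}/\rho$. By (5), $W=\kappa\rho(T-\tau)$ in the slack case and $W=\kappa(B-Q)$ in the binding case.

**Lemma 3.5.** $\ \mathbb E[W]\le 8\alpha\kappa\Psi\cdot\mathbf 1\{\delta T<8\alpha\Psi\}+\gamma+O(1)$.

*Proof.* Call a played arm $a\in S$ *unresolved* if $G_t(a)\le0$ in the last round $t$ in which it is played. On the clean event, (6) shows that such an arm is played at most $v(a)/G(a)^2$ times.

*Slack case.* Since $W\le T$, failure of the clean event contributes $O(1)$. On the clean event, the unresolved arms consume at most $2\alpha\Psi$ in total.

Any other played arm $a$ has $c_t^-(a)\le c^*$ at its last play. This follows from Lemma 3.3(b) if $a\in S$, and from (4) if $a=a^*$. Let $q(a)$ be its total consumption before that play. By the definition of $c_t^-$,
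$$q(a)\le c^*N_t(a)+\sqrt{Cq(a)}+C .$$
Add at most $1$ for the last play and sum over arms. Since $\sum_a q(a)\le B$, Cauchy–Schwarz gives
$$Q\le c^*\tau+2\alpha\Psi+\sqrt{CKB}+K(C+1).$$
The last two terms total at most $\frac23\eta B\le\frac23\delta T$.

If $\tau=T$, then $W=0$. Otherwise $Q>B=c^*T+\delta T$, and so
$$c^*(T-\tau)+\delta T/3<2\alpha\Psi .$$
This implies both $\delta T<6\alpha\Psi$ and $\rho(T-\tau)\le c^*(T-\tau)+\delta T<6\alpha\Psi$.

*Binding case.* Here $\kappa=\lambda$. Put
$$D=\sum_{t\le\tau}\big(c^*-c(a_t)\big)_+,\qquad Z=\sum_{t\le\tau}\big(c(a_t)-c_t\big).$$
On the clean event, Lemma 3.3(b) shows that every played arm with $c(a)<c^*$ is unresolved. For such an arm, $c^*v(a)\le2\alpha L\,(c^*+(\lambda c^*)^2)\le4\alpha L$. Hence $D\le4\alpha\Psi$ on the clean event. In any event $\lambda D\le T$.

If $\tau<T$, then $W\le0$. If $\tau=T$, then $B-Q\le D+Z-\delta T$. Since $Z-\delta T/2\le Z^2/(2\delta T)$, we always have
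$$W\le\lambda\,(D-\delta T/2)_++\lambda Z^2/(2\delta T).$$
The first term has expectation at most $4\alpha\kappa\Psi\cdot\mathbf 1\{\delta T<8\alpha\Psi\}+O(1)$.

The sum $Z$ is a stopped martingale whose increments have conditional variance at most $c(a_t)$. Thus $\mathbb E[Z^2]\le\mathbb E[Q]\le2B$, and the second term has expectation at most $\lambda\rho/\delta\le\gamma$. ∎

### 3.4 Finishing the proof of Theorem 3.2

We have $1+\gamma\le\Phi+\Xi$, because $\Phi\ge L$ in the slack case and $\Xi\ge L/\delta$ in the binding case. Substituting Lemmas 3.4 and 3.5 into (2),
$$\mathrm{OPT}_{\rm DP}-\mathbb E[\mathrm{REW}]\le O(\Phi+\Xi)+8\alpha\kappa\Psi\cdot\mathbf 1\{\delta T<8\alpha\Psi\}.\tag{9}$$
This proves (ii).

By (5), every gap is at most $\kappa$, so $\Phi\le\kappa\Psi$. For (i) it remains to check that $\kappa\le2\,\mathrm{OPT}_{\rm FD}/B$. Consider the policy that always plays $a^*$. It ends with $\tau/T+Q/B\ge1$, so $\mathbb E[\tau]\ge B/(\rho+c^*)$. Therefore $\mathrm{OPT}_{\rm FD}\ge r^*B/(\rho+c^*)\ge\kappa B/2$. ∎

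## 4 Lower bounds

We now show that the excluded interval and both terms of $\Xi$ are needed. In this section, *regret* means $\mathrm{OPT}_{\rm FD}-\mathbb E[\mathrm{REW}]$ for PrunedUcbBwK, as in [10].

**Theorem 4.1.** *There are three families of best-arm-optimal instances with deterministic outcomes, in which $\eta\to0$ and $\delta T/\Psi\to\infty$ as $T\to\infty$, with the following properties for large $T$.*

*(a) Fix $\varepsilon\in(0,1)$. In the first family $\rho=\frac12$, $c^*=b+\varepsilon(\rho-b)$, all arms in $S$ have gap $\frac12$, and $K$ depends only on $\varepsilon$. The regret is $\Omega(\sqrt{T\log T})$.*

*(b) The second family is binding, with $K=3$, $\rho=\frac14$, gap in $[0.8,1]$, and any $\delta\in[\eta,\frac1{40}]$. The regret is $\Omega(L/\delta)$.*

*(c) Fix an integer $k\ge1$. The third family is binding, and $\Phi$, $\frac{\mathrm{OPT}_{\rm FD}}{B}\Psi$ and $L/\delta$ are all $O(kL)$. The regret is $\Omega(k^3L)$.*

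In (a), and in (b) with $\delta=T^{-1/4}$, both parts of [10, Theorem 3.2] would give regret $O(\log T)$. Part (a) also shows that the excluded interval cannot be shortened by a constant fraction. In (b) and (c) the regret is $\Theta(\Xi)$.

*Proof of (a).* Take $T$ even and $K=\lceil6/\varepsilon^2\rceil$. Arm $a^*$ has reward $1$ and consumption $c^*=(1-\eta+\varepsilon\eta)/2$. Each arm in $S$ has reward $\frac12$ and consumption $0$.

The unique optimum of the relaxation is $a^*$, so Definition 3.1 holds for large $T$. The budget never runs out, and $\mathrm{OPT}_{\rm FD}=T$. The regret is therefore $\mathbb E[M]/2$, where $M$ counts the plays of arms in $S$. These arms dominate $\mathtt{null}$ in (3), so $X_t(\mathtt{null})=0$.

By the definition of $\eta$, we have $f(1,B)\le\eta/\sqrt{3K}\le\varepsilon\eta/4$. So whenever $N_t(a^*)\ge B$, feasibility in (3) gives
$$X_t(a^*)\le\frac{b}{c_t^-(a^*)}\le\frac{1-\eta}{1-\eta+\varepsilon\eta/2}\le1-\frac{\varepsilon\eta}{2}.$$
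At most $B+M$ rounds have $N_t(a^*)<B$. Hence $\mathbb E[M]\ge\frac{\varepsilon\eta}{2}\,(T/2-\mathbb E[M])$, and $\mathbb E[M]\ge\varepsilon\eta T/5=\Omega(\sqrt{T\log T})$. ∎

The other two families have $r^*=\frac12$ and $\rho<c^*\le2\rho$, and $a^*$ has strictly the largest ratio of reward to consumption. So Definition 3.1 holds for large $T$. Always playing $a^*$ exhausts the budget and earns at least $\lambda B$. By (1),
$$\text{regret}\ \ge\ \mathbb E\sum_{t\le\tau}G(a_t)-\lambda .\tag{10}$$
We also use that $r_t^+(a^*)\le\frac12+\sqrt{1/20}+\frac1{10}<1$ once $N_t(a^*)\ge10C$.

*Proof of (b).* Let $c^*=\frac14+\delta$, and let the only arm $a\in S$ have reward $1$ and consumption $1$. Then $\lambda\in[1.8,2]$ and $G(a)=\lambda-1$. Put $m=\lfloor C/(36\delta^2)\rfloor$. Since $\delta\ge\eta$, we have $m<B$, so the first $m$ rounds all take place.

Consider a round $t\le m$ with $N_t(a^*)\ge10C$. Then $f(c^*,N_t(a^*))\ge3\delta$, so $c_t^-(a^*)\le\rho-2\delta\le b-\delta$. If $X_t(a)<\delta$, the constraint in (3) would not be tight. Moving a little weight to $a$, the only arm with $r_t^+=1$, would then improve the solution. So $a$ is played with probability at least $\delta$.

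Let $M$ count the plays of $a$ in the first $m$ rounds. At most $10C+1+M\le m/2+M$ of these rounds have $N_t(a^*)<10C$. Hence $\mathbb E[M]\ge\delta\,(m/2-\mathbb E[M])$, and $\mathbb E[M]\ge\delta m/4=\Omega(L/\delta)$. Now apply (10). ∎

*Proof of (c).* Let $\rho=1/(4k)$ and $c^*=1/(2k)$. Let $S$ consist of $k^2$ arms with reward $0$ and consumption $1$. Then $\lambda=k$ and each arm in $S$ has gap $k$. So $\Phi=kL$, $\Psi=L$, $L/\delta=4kL$ and $\mathrm{OPT}_{\rm FD}/B\le2k$.

While some $a\in S$ has $N_t(a)\le C$, that arm has $r_t^+(a)=1$ and $c_t^-(a)=0$. The value of (3) is then $1$, so only arms with $r_t^+=1$ are played. This rules out arms of $S$ with more than $C$ plays, and it rules out $a^*$ after $10C$ plays. This period therefore lasts at most $(k^2+10)(C+1)<B$ rounds. At its end every arm of $S$ has more than $C$ plays. By (10), the regret is at least $k^3C-k$. ∎

## 5 Discussion: significance and novelty

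The argument in [10] aims to show that a suboptimal arm leaves the support of $X_t$ once its own confidence radius is small compared with its gap [10, Lemma 3.3]. That requires the optimal basis to survive both the rescaling of the budget and the error in estimating $a^*$. The rescaling changes the basis in Theorem 4.1(a), and the estimation error changes it in Theorem 4.1(b).

Our proof is shorter because it never identifies the support. Lemma 3.4 needs only an inequality averaged over $X_t$. Lemma 3.5 needs play counts only for arms that push consumption in the harmful direction, and for those arms a direct exchange suffices. No perturbation theory or auxiliary problem is involved, and both regret bounds follow from (9).

The lower bounds concern this particular algorithm. They do not rule out a different algorithm that avoids $\Xi$ or does better when $b<c^*\le\rho$. We make no claim about the other results of [10].

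## Appendix A. Confidence bounds: proof of (4)

We use the following inequality [7, Eq. (5)]. Let $\hat x_n$ be the running averages of i.i.d. $[0,1]$-valued variables with mean $x$, and let $\mathrm{kl}$ denote binary relative entropy. Then, for $T\ge2$ and $s>1$,
$$\Pr\big[\exists\, n\le T:\ n\cdot\mathrm{kl}(\hat x_n,x)\ge s\big]\le2e\,\lceil s\ln T\rceil\,e^{-s}.$$

Apply this with $s=C/2$ to the rewards and the consumptions of every arm. The total failure probability is $O(KL^2(KT)^{-3/2})=O(1/T)$. Assume that no failure occurs.

Fix one of these sequences and $n\ge1$, and put $y=|\hat x_n-x|$ and $u=C/n$. We have
$$\mathrm{kl}(p,q)=\int_p^q\frac{z-p}{z(1-z)}\,dz\ge\frac{(p-q)^2}{2\max(p,q)} .$$
Therefore $y^2\le u\,(\min(\hat x_n,x)+y)$, and so
$$y\le\sqrt{u\min(\hat x_n,x)}+u .$$
Since also $y\le1$, we get $y\le f(\hat x_n,n)$. Thus each confidence bound lies on the correct side of the mean, at distance at most $y+f(\hat x_n,n)$. We bound this distance in three cases.

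- For a reward, it is at most $\min(1,2\sqrt u+2u)\le4\sqrt u$.
- For a consumption with $x\le u$, it is at most $x\le\sqrt{ux}$, because $c_t^-\ge0$.
- For a consumption with $x>u$, we have $y\le2\sqrt{ux}$ and $\hat x_n\le3x$. The distance is at most $(3+\sqrt3)\sqrt{ux}\le5\sqrt{ux}$.

Since $25u\le150L/(n+1)$, this proves (4) for arms that have been played. For unplayed arms and for $\mathtt{null}$, (4) is immediate. ∎

## Appendix B. The cap on resampling

The non-null arms have total weight at least $b$ in $X_t$. Otherwise $c_t^-(X_t)<b$ and $X_t(\mathtt{null})>0$. Moving a little weight from $\mathtt{null}$ to any other arm would then improve (3), because every non-null arm has $r_t^+>0$.

In [10] the total number of samples is capped at $\alpha_0T^2\ln T$ for a large constant $\alpha_0$. Any $\alpha_0\ge2$ suffices here. Since $b\ge1/T$, a given round needs more than $\alpha_0T\ln T$ samples with probability $O(T^{-2})$. So the capped and uncapped algorithms coincide with probability $1-O(1/T)$, and their expected rewards differ by $O(1)$. This is absorbed in Theorems 3.2 and 4.1. ∎
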